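# Dynamic service preemption as a substitute for waiting: sharp bounds on the mean age of information

Claude

*Autonomous unpublished manuscript*

## Abstract

Kesidis, Konstantopoulos and Zazanis introduced an M/GI/1/2 system in which an arrival preempts the in-service message only if that message has received at most $\theta$ units of service. The server never idles while a message is present, and never interrupts a service that has lasted longer than $\theta$. We ask whether this policy can take the place of deliberate waiting. Arrivals are Poisson, and service times are i.i.d., have a finite second moment and are not known in advance. We show that an explicit threshold, determined by the arrival rate and two service moments, gives a mean Age of Information (AoI) at most $\sqrt2$ times that of every causal non-preemptive policy, whatever its buffer and idling rule. The constant $\sqrt2$ cannot be lowered by any choice of threshold. We also show that the largest factor by which the dynamic policy can improve on the best of the static preemptive, pushout and blocking policies is asymptotic to $e^{\rho/2}/(2\sqrt\rho)$ as the load $\rho$ grows. Finally, $\theta=0$ is never optimal, and the mean AoI is nonincreasing in $\theta$ at all arrival rates exactly when service times are new worse than used in expectation.

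## 1 Introduction

Suppose that time-stamped messages pass through a single server on their way to a monitor. The age of information (AoI) is $\alpha(t)=t-A(t)$, where $A(t)$ is the latest arrival time among the messages fully served by time $t$; see [15] for a survey. Three small systems are the usual benchmarks. In $\mathcal P_1$ each arrival preempts the message in service. In $\mathcal P_2$ service is not interrupted and only the newest waiting message is kept. In $\mathcal B_1$ arrivals to a busy server are lost. Their AoI distributions are known [6, 7, 8].

The dynamic policy $\mathcal P_{2,\theta}$ of [9] joins $\mathcal P_2$ ($\theta=0$) to $\mathcal P_1$ ($\theta=\infty$) by allowing preemption during the first $\theta$ units of each service. A numerical example is reported there in which an intermediate $\theta$ beats all three benchmarks. No bound on the size of the improvement is given.

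Most work on controlled preemption uses it in the opposite way, to abandon a service that has run too long [2, 5]. Akar et al. [1] compute the mean AoI of a bufferless system whose preemption probability is any function of the elapsed service, and tune such a late threshold numerically. Li, İnce and Uysal [10] derive optimality equations for bufferless preemption. Preemption of recently started messages also appears in [13], for slotted time and constant service times.

When service cannot be interrupted, the remedy for variable service times is to leave the server idle on purpose. Sun et al. [14] found the optimal waiting rule when messages can be generated at will, and Zou et al. [16] studied fixed waiting times under Poisson arrivals. For simple non-preemptive policies, there is an additive guarantee under new-better-than-used service [3]. Saurav and Vaze compare threshold and randomized admission when transmissions are instantaneous but costly [11]. For general service times and Poisson arrivals, they prove a factor 4 for a randomized policy, in a more general multi-source model with an offline benchmark [12].

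In this paper, we ask whether the service that $\mathcal P_{2,\theta}$ wastes can do the job of idling. Let $m^*$ be its mean AoI with the best threshold, $m(\infty)$ that of $\mathcal P_1$, and $m_{\mathcal W}$ the infimum over all causal non-preemptive policies. For Poisson arrivals and i.i.d. service times with finite second moment, not known in advance, we prove

$$\tfrac35\min\{m(\infty),m_{\mathcal W}\}\ \le\ m^*\ \le\ \sqrt2\,\min\{m(\infty),m_{\mathcal W}\}.$$

So, up to these constants, dynamic preemption is worth the better of always preempting and waiting optimally. The constant $\sqrt2$ is sharp; we do not claim this for $3/5$. The proof rests on a closed form for the mean AoI and on a lower bound for $m_{\mathcal W}$ valid at every arrival rate. The closed form also gives the heavy-load asymptotics of the largest gain over the three benchmarks.

Section 2 defines the policies, and Section 3 derives the AoI distribution in the form we need. Waiting policies are treated in Section 4 and static policies in Section 5. Section 6 gives an example, and Section 7 closes with some open questions.

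## 2 System Definition and Preliminaries

Messages arrive as a Poisson process of rate $\lambda$. Service times are i.i.d., independent of the arrivals, and distributed as $\sigma$. Throughout,

$$\sigma>0\ \text{a.s.},\qquad M:=\mathbb E\sigma^2<\infty .$$

Write $G$ for the law of $\sigma$, $\bar G(t)=\mathbb P(\sigma>t)$, $\hat G(s)=\mathbb Ee^{-s\sigma}$ and $\rho=\lambda\mathbb E\sigma$. **Except where $\lambda$ appears explicitly, we choose the time unit so that $\lambda=1$.** Then $\rho=\mathbb E\sigma$.

**The dynamic policy.** The system $\mathcal P_{2,\theta}$ has a service cell and a waiting cell. Let $\mathfrak u(t)$ be the service received so far by the message in the service cell, with $\mathfrak u(t)=0$ if there is none. An arrival that finds $\mathfrak u(t)\le\theta$ takes the service cell, and any other arrival takes the waiting cell. In either case the previous occupant is lost. At a departure, the waiting message, if any, starts service at once.

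Let $m(\theta)$ be the stationary mean AoI and $m^*=\inf_{0\le\theta\le\infty}m(\theta)$. We split a service time into its exposed and protected parts,

$$U=\sigma\wedge\theta,\qquad D=(\sigma-\theta)^+,$$

and set

$$g=\hat G(1),\quad p=\mathbb Ee^{-U},\quad \delta=\mathbb ED,\quad k=1-\mathbb Ee^{-D},\quad n=e^\theta+\delta-k .$$

Directly from the definitions,

$$p=g+e^{-\theta}k,\qquad 0\le k\le\min\{\delta,\,1-g\},\qquad \mathbb EU+\delta=\rho. \tag{1}$$

**Waiting policies.** A *waiting policy* serves messages one at a time, each at most once and to completion. It may store any number of messages, discard or reorder them, idle and randomize. It knows $\lambda$ and $G$, but not future arrivals or service times.

Formally, the service starts $B_1<B_2<\cdots$ are stopping times of a filtration $(\mathcal F_t)$ with respect to which the arrivals are Poisson. Given $\mathcal F_{B_i}$, the $i$th service time $\sigma_i$ has law $G$ and is independent of the arrivals after $B_i$. The system starts empty with $\alpha(0)=0$, and

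$$m_{\mathcal W}=\inf_{\text{waiting policies}}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\alpha(t)\,dt .$$

For example, one may block all arrivals for a fixed time after each departure and then serve the next arrival. The intervals $C$ between service starts are then i.i.d. Their variance is $1+\operatorname{Var}\sigma$, and their mean $c$ can be any number at least $1+\rho$. By the renewal-reward theorem the mean AoI is $\rho+\mathbb EC^2/(2c)$, so

$$m_{\mathcal W}\le\rho+\frac c2+\frac{1+\operatorname{Var}\sigma}{2c},\qquad c\ge1+\rho. \tag{2}$$

The choice $c=1+\rho$ is $\mathcal B_1$, whose mean AoI is therefore

$$m_{\mathcal B}=1+\rho+\frac{M}{2(1+\rho)}. \tag{3}$$

## 3 Stationary AoI Distribution and Mean

We use Palm inversion, as in [6, 9], with cycles that begin at the starts of successful services.

**Proposition 1.** *For $0\le\theta\le\infty$ and $s\ge0$, the stationary AoI of $\mathcal P_{2,\theta}$ satisfies*

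$$\mathbb Ee^{-s\alpha}=\hat W(s)\cdot\frac{\mathbb Ee^{-s\sigma-U}}{s+\mathbb Ee^{-(1+s)U}}\cdot\frac{1+(1+s)e^{-(1+s)\theta}\,\mathbb E\int_0^De^{-st}(1-e^{-t})\,dt}{1+e^{-\theta}(\delta-k)}, \tag{4}$$

*where $\hat W(s)=1-e^{-\theta}\,\mathbb E\int_0^D(1-e^{-st})e^{-t}dt$. In particular $m(\infty)=1/g$. For finite $\theta$,*

$$m(\theta)=\Gamma+Q,\qquad \Gamma=\frac{1+e^{-\theta}\delta}{p},\qquad Q=\frac{\frac12\mathbb ED^2+(\theta-1+\omega)(\delta-k)}{n}, \tag{5}$$

*where $\omega=\int_\theta^\infty(t-\theta)e^{-t}\bar G(t)\,dt\in[0,1]$.*

*Proof.* An *attempt* runs from the entry of a message into the service cell until the next such entry. The waiting cell is empty when an attempt begins, so attempts are i.i.d. Let $\tau\sim\exp(1)$ be the time from the start of an attempt to the next arrival. The attempt succeeds if $\tau>U$, which has probability $p$.

A *cycle* is a successful attempt together with the failed attempts that follow it. Cycles are i.i.d. Let $C_i$ be the length of cycle $i$. Let $X_i$ be the service time of its successful message, and $W_i$ the time that message spent in the waiting cell. The variables $W_i$, $(X_i,C_i)$ and $X_{i+1}$ are determined by cycles $i-1$, $i$ and $i+1$ respectively, so they are independent.

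Between departures $i$ and $i+1$, the AoI rises with unit slope from $W_i+X_i$ to $W_i+C_i+X_{i+1}$. Writing hats for Laplace transforms, Palm inversion gives

$$\mathbb Ee^{-s\alpha}=\hat W(s)\,\hat X(s)\,\frac{1-\hat C(s)}{s\,\mathbb EC}. \tag{6}$$

Here $\hat X(s)=\mathbb Ee^{-s\sigma-U}/p$.

We have $W_{i+1}>0$ exactly when the successful service of cycle $i$ sees an arrival and the very next attempt succeeds. In that case $W_{i+1}$ is the time from the last such arrival to the departure. Its density on $t>0$ is $p^{-1}e^{-\theta}\mathbb P(D>t)e^{-t}\cdot p$. This gives the stated $\hat W$, and $\mathbb EW=\omega$.

Let $Y$ be the length of an attempt. A failed attempt lasts $\tau$. A successful one lasts $\sigma$, plus an independent $\exp(1)$ time if $\tau>\sigma$. Hence

$$\mathbb E[e^{-sY};\text{failure}]=\frac{1-\mathbb Ee^{-(1+s)U}}{1+s},\qquad \mathbb E[e^{-sY};\text{success}]=\mathbb Ee^{-s\sigma-U}-\frac{s\,\hat G(1+s)}{1+s}.$$

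Summing over the geometric number of failures,

$$\hat C(s)=\frac{(1+s)\mathbb Ee^{-s\sigma-U}-s\,\hat G(1+s)}{s+\mathbb Ee^{-(1+s)U}} .$$

Now use $\sigma=U+D$, the fact that $U=\theta$ when $D>0$, and the identity

$$1-(1+s)e^{-sD}+se^{-(1+s)D}=s(1+s)\int_0^De^{-st}(1-e^{-t})\,dt .$$

They give

$$\frac{1-\hat C(s)}s=\frac{1+(1+s)e^{-(1+s)\theta}\,\mathbb E\int_0^De^{-st}(1-e^{-t})\,dt}{s+\mathbb Ee^{-(1+s)U}} .$$

Letting $s\downarrow0$ yields $\mathbb EC=(1+e^{-\theta}(\delta-k))/p$, and (6) becomes (4).

Each factor of (4) equals 1 at $s=0$. Their derivatives there, with the sign changed, are

$$\omega,\qquad \Gamma,\qquad \frac{\frac12\mathbb ED^2+(\theta-1)(\delta-k)-e^\theta\omega}{n}.$$

These add up to (5). For $\theta=\infty$ only the middle factor remains, and it gives $1/g$. ∎

**Remark.** For $0<\theta<\infty$, (4) differs in general from the transform obtained in [9]. In equations (7) and (9) there, the term for a queued message that is not preempted contains the transform of the whole interdeparture time, failed attempts included. On that event there are no failed attempts, so only the transform of the successful service time should appear. We do not use those equations.

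The next two lemmas collect the estimates we need from (5).

**Lemma 1.** *For finite $\theta$,*

$$1+\log m(\infty)\le\Gamma\le e^{\mathbb EU}+\delta,\qquad \max\Big\{0,\ \frac{1+M/2}{n}-1\Big\}\le Q\le\frac{M}{2n}.$$

*Proof.* The upper bound on $\Gamma$ follows from $p\ge e^{-\mathbb EU}\ge e^{-\theta}$. Under the probability measure with density $e^{-U}/p$, the variable $D$ has mean $e^{-\theta}\delta/p$, and $e^{-D}$ has mean $g/p$. Jensen's inequality gives

$$\Gamma\ge 1/p+\log(p/g)\ge1+\log(1/g).$$

The numerator of $Q$ is nonnegative, because $\delta-k=\mathbb E(D-1+e^{-D})\le\frac12\mathbb ED^2$. Since $\omega\le1$, it is at most $\frac12\mathbb E(D^2+2\theta D)\le M/2$. Finally, $e^\theta\ge1+\theta+\theta^2/2$ and $k\le1$ give

$$n(Q+1)=e^\theta+\tfrac12\mathbb ED^2+(\theta+\omega)(\delta-k)\ge1+\tfrac12\mathbb E(\theta+D)^2\ge1+M/2 .\qquad∎$$

**Lemma 2.** *For every $L$ with $0\le L\le1+M/2$,*

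$$m^*\ge2\sqrt L-\frac{L}{m(\infty)-1}.$$

*Proof.* Let $\theta$ be finite and put $c=\mathbb EC=e^{-\theta}n/p\ge1/p$. By (1),

$$\frac{e^{-\theta}k}{p}=1-\frac gp\ge1-gc .$$

Using also $k\le1-g$, we get

$$\Gamma-1=c-\frac gp\ge(1-g)c,\qquad \frac1n=\frac{e^{-\theta}}{pc}\ge\frac{1-gc}{(1-g)c}.$$

By Lemma 1, $m(\theta)\ge\Gamma-1+L/n$. Therefore

$$m(\theta)\ge(1-g)c+\frac{L}{(1-g)c}-\frac{Lg}{1-g}\ge2\sqrt L-\frac L{m(\infty)-1}.$$

For $\theta=\infty$, use $m(\infty)-1+L/(m(\infty)-1)\ge2\sqrt L$. ∎

## 4 Comparison with Waiting Policies

**Proposition 2.** *For any $\lambda>0$ and any $G$ as in Section 2, let $\theta^*\ge0$ solve*

$$\frac{e^{\lambda\theta^*}-1-\lambda\theta^*}{\lambda}=\Big(\sqrt{\mathbb E\sigma^2/2}-\mathbb E\sigma\Big)^+ . \tag{7}$$

*Then*

$$m(\theta^*)\le\sqrt2\;m_{\mathcal W}.$$

*Moreover, $\sup_{\lambda,G}\,m^*/m_{\mathcal W}=\sqrt2$.*

The choice (7) has the following motivation. Its left side is the mean time until the start of the first gap longer than $\theta^*$ in a Poisson stream, the classical pedestrian delay of Adams [4]. Its right side is the mean of the best exponentially distributed pause for a source that generates messages at will. Note that $\theta^*>0$ exactly when the coefficient of variation of $\sigma$ exceeds 1.

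The proof needs a lower bound for all waiting policies, which is the content of the next two lemmas.

**Lemma 3.** *Let $\gamma\ge1$ be the unique positive root of*

$$\gamma^2=1+\mathbb E\big((\sigma-\gamma)^+\big)^2. \tag{8}$$

*Then $m_{\mathcal W}\ge\rho+\gamma$.*

In general time units the 1 in (8) is $\lambda^{-2}$. Dropping it gives the optimal generate-at-will value of [14].

*Proof.* The root exists and is unique because $\gamma^2-\mathbb E((\sigma-\gamma)^+)^2$ is continuous and increases strictly from $-M$ to $\infty$.

Fix a waiting policy with finite cost. Let $\Lambda(t)$ be the last arrival time in $[0,t]$, or 0 if there is none. Put $B_0=0$ and $\Lambda_i=\Lambda(B_i)$, and define $\ell(t)=\Lambda(t)-\Lambda_i$ on $[B_i,B_{i+1})$.

On this interval $A(t)\le\Lambda_i$. While the $i$th service is in progress, $A(t)\le\Lambda_{i-1}$. Thus

$$\alpha(t)\ge\big(t-\Lambda(t)\big)+\sum_{i\ge1}(\Lambda_i-\Lambda_{i-1})\mathbf 1\{B_i\le t<B_i+\sigma_i\}+\ell(t). \tag{9}$$

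We show that the expected time averages of the three terms have lower limits at least $1$, $\rho$ and $\gamma-1$. Let $N$ be the number of service starts in $[0,T]$, so that $\mathbb EN\le T$. Let $K>0$ be a constant.

*First term.* Its mean is $1-e^{-t}$, which tends to 1.

*Second term.* Since $\sigma_i$ is independent of $\mathcal F_{B_i}$, its expected integral over $[0,T+K]$ is at least

$$\mathbb E(\sigma\wedge K)\;\mathbb E\Lambda_N\ge\mathbb E(\sigma\wedge K)\,\big(T-\mathbb E\alpha(T)\big).$$

The AoI starts at 0 and grows at most at unit rate, so $\alpha(T)^2\le2\int_0^T\alpha(t)\,dt$. Finite cost then implies $\mathbb E\alpha(T)=O(\sqrt T)$. Let $T\to\infty$ and then $K\to\infty$.

*Third term.* There is nothing to prove if $\gamma=1$. Otherwise take $0<\beta<\gamma-1$. By (8) and monotone convergence, we can choose $K$ so that

$$\mathbb E\big((\sigma\wedge K-1-\beta)^+\big)^2\ge(1+\beta)^2-1. \tag{10}$$

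Set $\ell_i(t)=(\Lambda(B_i+t)-B_i)^+$. Given $\mathcal F_{B_i}$, this process is distributed as $\Lambda$ and is independent of $\sigma_i$. Also $\ell(B_i+t)\ge\ell_i(t)$ for $t<B_{i+1}-B_i$. Separating the positive and negative parts of $\ell-\beta$, we obtain, pathwise,

$$\int_0^{T+K}(\ell-\beta)\,dt\ \ge\ \sum_{i=1}^N\int_0^{\sigma_i\wedge K}(\ell_i-\beta)^+dt-\sum_{i=0}^N\int_0^\infty(\beta-\ell_i)^+dt-K\beta . \tag{11}$$

Condition on $\mathcal F_{B_i}$. Since $\mathbb E\Lambda(t)\ge t-1$, Jensen's inequality shows that the $i$th term of the first sum has conditional mean at least

$$\mathbb E\int_0^{\sigma\wedge K}(t-1-\beta)^+dt=\tfrac12\,\mathbb E\big((\sigma\wedge K-1-\beta)^+\big)^2 .$$

The set $\{t:\Lambda(t)\le y\}$ ends at the first arrival after $y$, so its mean length is $y+1$. The $i$th term of the second sum therefore has conditional mean

$$\int_0^\beta(y+1)\,dy=\tfrac12\big((1+\beta)^2-1\big).$$

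The event $\{i\le N\}$ belongs to $\mathcal F_{B_i}$. By (10), the expectation of (11) is at least $-\beta-\beta^2/2-K\beta$, uniformly in $T$. Hence the expected time average of $\ell$ has lower limit at least $\beta$. Let $\beta\uparrow\gamma-1$. ∎

**Lemma 4.** *Put $h=\rho+\gamma$. For every $\theta$,*

$$h^2\ge M+\rho^2+1,\qquad (h-k)^2\ge M+(\rho-k)^2+1-k .$$

*Proof.* Let $\chi(t)=\gamma^2-((\gamma-t)^+)^2$. Then $((\sigma-\gamma)^+)^2=\sigma^2-2\gamma\sigma+\chi(\sigma)$, so (8) reads

$$h^2=M+\rho^2+1+\mathbb E\chi(\sigma).$$

The function $\chi$ is nondecreasing. Since $\gamma\ge1$, it satisfies $\chi(t)\ge(2\gamma-1)t$ on $[0,1]$. As $\sigma\ge1-e^{-D}$, it follows that

$$\mathbb E\chi(\sigma)\ge(2\gamma-1)k=(2h-2\rho-1)k\ge0 .$$

Both inequalities follow on rearranging. ∎

**The final stage (proof of Proposition 2).** Put $x=\sqrt{M/2}$, and evaluate all quantities at $\theta=\theta^*$. By Lemma 3, the inequality will follow from $m(\theta^*)\le\sqrt2\,h$.

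*Case $x\le\rho$.* Here $\theta^*=0$, $\Gamma=1+\rho$ and $n=1+\rho-k\ge\rho\ge x$. The function $1+t-3(1-e^{-t})$ has minimum $\log3-1>0$. So $k\le(1+\rho)/3$, which means $1+\rho\le3n/2$. Lemmas 1 and 4 give

$$m(0)^2\le\Big(1+\rho+\frac{x^2}n\Big)^2\le(1+\rho)^2+3x^2+x^2\le2(1+\rho^2+M)\le2h^2 .$$

*Case $x>\rho$.* Now $e^\theta-1-\theta=x-\rho$. Put

$$u=\mathbb EU\le\theta,\qquad a=1-k\ge e^{-\delta},\qquad z=e^u-1+\delta .$$

Since $u+\delta=\rho$,

$$z=(e^u-1-u)+\rho\le x,\qquad n=x+a+(\theta-u)\ge x+a .$$

Lemma 1 therefore yields

$$0\le m(\theta^*)-k\le z+a+\frac{x^2}{x+a}. \tag{12}$$

Consider $F(t)=\big(z+a+t^2/(t+a)\big)^2-4t^2$. For $t\ge z$,

$$F'(t)=2\Big(z+a+\frac{t^2}{t+a}\Big)\frac{t(t+2a)}{(t+a)^2}-8t\le0,$$

because both the large bracket and $t+2a$ are at most $2(t+a)$. Hence

$$\big(m(\theta^*)-k\big)^2\le4x^2+F(z)=2M+a^2\Big(1+\frac z{z+a}\Big)^2. \tag{13}$$

Let $r=\min\{\rho,1\}$, so that $k\le r\le\rho$. We claim that $z/(z+a)\le r$. This is clear if $\rho\ge1$. If $\rho<1$, then $z\le ue^u+\delta\le\rho e^u$, and so

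$$(1-\rho)z\le\rho e^{u-\rho}=\rho e^{-\delta}\le\rho a,$$

which is the claim. By the Cauchy–Schwarz inequality,

$$a^2(1+r)^2=\big(a(1+k)+a(r-k)\big)^2\le\big(a(1+k)^2+a^2\big)\big(a+(r-k)^2\big).$$

The first factor on the right equals $2-k-k^3\le2$. Substituting in (13) and using Lemma 4,

$$\big(m(\theta^*)-k\big)^2\le2\big(M+1-k+(\rho-k)^2\big)\le2(h-k)^2 .$$

Since $h\ge1\ge k$, we conclude that $m(\theta^*)\le k+\sqrt2(h-k)\le\sqrt2\,h$.

*Sharpness.* Return to general time units. Fix $G$ with $\sigma\ge\sigma_0>0$ a.s. and coefficient of variation $v>1$, and let $\lambda\to\infty$. Then $m(\infty)\ge e^{\lambda\sigma_0}/\lambda\to\infty$. Lemma 2 with $L=M/2$ gives

$$m^*\ge\sqrt{2\mathbb E\sigma^2}-\frac{\mathbb E\sigma^2}{2(m(\infty)-1/\lambda)}\ \longrightarrow\ \sqrt{2(1+v^2)}\;\mathbb E\sigma .$$

For large $\lambda$ we may take $c=v\,\mathbb E\sigma$ in (2), so $\limsup m_{\mathcal W}\le(1+v)\mathbb E\sigma$. Thus

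$$\liminf_{\lambda\to\infty}\frac{m^*}{m_{\mathcal W}}\ge\frac{\sqrt{2(1+v^2)}}{1+v},$$

and the right side tends to $\sqrt2$ as $v\to\infty$. ∎

For later use, note that (12) and $z\le x$ imply, again with $\lambda=1$,

$$m(\theta^*)\le1+\sqrt{2M}\qquad\text{if }M>2\rho^2. \tag{14}$$

Conversely, the dynamic policy cannot do much better than both waiting and $\mathcal P_1$.

**Proposition 3.** *For any $\lambda>0$ and any $G$ as in Section 2, let $b=\min\{m(\infty),m_{\mathcal W}\}$. Then $\frac35\,b\le m^*\le\sqrt2\,b$.*

*Proof.* The upper bound follows from Proposition 2 and $m^*\le m(\infty)$. For the lower bound, take $\lambda=1$. We first show that

$$m_{\mathcal W}^2\le5(1+M/2). \tag{15}$$

If $1+\operatorname{Var}\sigma\ge(1+\rho)^2$, take $c=\sqrt{1+\operatorname{Var}\sigma}$ in (2). This gives $m_{\mathcal W}^2\le(\rho+c)^2\le2(1+M)$.

Otherwise $\rho^2\le M\le2\rho(1+\rho)$, and we use $m_{\mathcal W}\le m_{\mathcal B}$. By (3), the expression $m_{\mathcal B}^2-5(1+M/2)$ is convex in $M$. It is at most $-(\rho/2-2)^2$ at the left endpoint and equals $-4-\rho-\rho^2$ at the right endpoint. This proves (15).

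If $b\ge7/2$, Lemma 2 with $L=b^2/5$ gives

$$\frac{m^*}b\ge\frac2{\sqrt5}-\frac{b}{5(b-1)}\ge\frac2{\sqrt5}-\frac7{25}>\frac35 .$$

Otherwise $1\le b<7/2$, and Lemma 1 gives $m^*\ge1+\log b$. This concave function of $b$ exceeds $3b/5$ at $b=1$ and at $b=7/2$, hence also in between. ∎

## 5 Comparison with Static Policies

We now find how large the improvement reported in [9] can be. Put $m_{\rm st}=\min\{m(0),m(\infty),m_{\mathcal B}\}$, and define the largest gain at load $\rho$ by

$$R(\rho)=\sup\Big\{\frac{m_{\rm st}}{m^*}:\ \lambda\mathbb E\sigma=\rho,\ \ \mathbb E\sigma^2<\infty\Big\}.$$

**Proposition 4.** *As $\rho\to\infty$,*

$$R(\rho)\sim\frac{e^{\rho/2}}{2\sqrt\rho}.$$

*This gain is attained asymptotically by two-point service laws with the threshold (7).*

*Proof.* Take $\lambda=1$ and put $y=1+\rho$.

For the upper bound, Jensen's inequality gives $m_{\rm st}\le1/g\le e^\rho$. If $m_{\rm st}\le y^2$, the gain is at most $y^2$ because $m^*\ge1$, and this is negligible. Otherwise set $L=y(m_{\rm st}-y)$. By (3), $L\le M/2$. Also $L/(m(\infty)-1)\le y$. Lemma 2 gives

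$$m^*\ge2\sqrt{y(m_{\rm st}-y)}-y\ge2\sqrt{y\,m_{\rm st}}\,\Big(\sqrt{1-1/y}-\frac1{2\sqrt y}\Big).$$

Hence $m_{\rm st}/m^*\le(1+o(1))\,e^{\rho/2}/(2\sqrt\rho)$, uniformly in $G$.

For the lower bound, let $\rho>1$. Take the two-point law with mean $\rho$, second moment $M=2ye^\rho$ and smaller value $\rho-1/\rho$. Its larger value is $\rho+\rho(M-\rho^2)$. Then $m(\infty)\ge e^{\rho-1/\rho}$. By (3), $m_{\mathcal B}\ge e^\rho$. At $\theta=0$ we have $n\le y$, so Lemma 1 gives $m(0)\ge M/(2y)=e^\rho$. On the other hand, (14) gives $m(\theta^*)\le1+2\sqrt{ye^\rho}$. The ratio $m_{\rm st}/m(\theta^*)$ is therefore at least $(1-o(1))\,e^{\rho/2}/(2\sqrt\rho)$. ∎

Formula (5) also describes how the mean AoI varies with $\theta$. Recall that $G$ is *new worse than used in expectation* (NWUE) if $\mathbb E(\sigma-t)^+\ge\bar G(t)\,\mathbb E\sigma$ for all $t\ge0$.

**Proposition 5.** *Let $G$ be as in Section 2.*

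1. *For every $\lambda$, $m(\theta)<m(0)$ for all sufficiently small $\theta>0$. So $\mathcal P_2$ never minimizes the mean AoI in the family.*
2. *The function $\theta\mapsto m(\theta)$ is nonincreasing on $[0,\infty]$ for every $\lambda$ if and only if $G$ is NWUE.*

*Proof.* Take $\lambda=1$. The quantities in (5) are locally Lipschitz in $\theta$, and $m(\theta)\to m(\infty)$ as $\theta\to\infty$. With primes denoting right derivatives,

$$\delta'=-\bar G(\theta),\quad p'=-e^{-\theta}\bar G(\theta),\quad(\delta-k)'=-k,\quad\big(\tfrac12\mathbb ED^2\big)'=-\delta,\quad\omega'=-e^{-\theta}k .$$

It follows that

$$\Gamma'=\frac{e^{-\theta}}p\big[\bar G(\theta)(\Gamma-1)-\delta\big],\qquad nQ'=-k\big[\theta+\omega+e^{-\theta}(\delta-k)\big]-Q\,(e^\theta-k). \tag{16}$$

In particular $Q'\le0$ for every $G$.

At $\theta=0$ we have $\bar G(0)=1$ and $\Gamma-1=\delta=\rho$, so $\Gamma'=0$. There $k$ and $\omega$ are positive, so $Q'<0$. This proves part 1.

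Suppose that $G$ is NWUE, that is, $\delta\ge\rho\,\bar G(\theta)$ for all $\theta$. The function $p\,(\Gamma-1-\rho)$ vanishes at 0 and has right derivative $-e^{-\theta}(\delta-\rho\,\bar G(\theta))\le0$. Hence $\Gamma-1\le\rho$, and (16) gives $\Gamma'\le0$. So $m$ is nonincreasing. The NWUE property does not depend on the time unit, so this holds for every $\lambda$.

For the converse, fix $G$ and $\theta$ and let $\lambda\downarrow0$. The derivative $m'(\theta)$ is given by (16) applied to $\lambda\sigma$ and $\lambda\theta$. In these variables,

$$\delta=\lambda\mathbb E(\sigma-\theta)^+,\quad\Gamma-1=\lambda\mathbb E\sigma+O(\lambda^2),\quad k,\omega=O(\lambda),\quad Q=O(\lambda^2),$$

the last by Lemma 1. Therefore

$$m'(\theta)=\lambda\big[\bar G(\theta)\,\mathbb E\sigma-\mathbb E(\sigma-\theta)^+\big]+O(\lambda^2).$$

If the NWUE inequality fails at $\theta$, this is positive for small $\lambda$. ∎

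## 6 Numerical Results for Stationary Mean AoI

Let $\lambda=10$. Let $\sigma=0.9$ with probability $1-\varepsilon$ and $\sigma=0.9+0.1/\varepsilon$ with probability $\varepsilon$, so that $\mathbb E\sigma=1$. The table evaluates (3), (5) and (7). The interval for $m_{\mathcal W}$ comes from Lemma 3 and (2).

| $\varepsilon$ | $\mathcal P_1$ | $\mathcal P_2$ | $\mathcal B_1$ | $\theta^*$ | $\mathcal P_{2,\theta^*}$ | $m_{\mathcal W}$ |
|---|---|---|---|---|---|---|
| $10^{-3}$ | 811.1 | 6.59 | 6.10 | 0.285 | 4.73 | $[4.09,\ 4.17]$ |
| $10^{-5}$ | 810.3 | 501.6 | 456.1 | 0.539 | 44.8 | $[32.5,\ 32.7]$ |

In the second row the dynamic policy is about ten times better than each static policy, and within a factor 1.38 of optimal waiting. Because $\theta^*<0.9$, the completed service times still have law $G$, so preemption does not select short messages here. It spaces out the services that run to completion, and the long ones therefore occur less often per unit time.

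## 7 Summary and Future Work

For Poisson arrivals and i.i.d. service times with finite second moment, not known in advance, we showed that preempting recently started messages can replace deliberate idling. With a two-moment threshold, the loss in mean AoI against any waiting policy is at most the sharp factor $\sqrt2$. The largest gain over the best of $\mathcal P_1$, $\mathcal P_2$ and $\mathcal B_1$ is asymptotic to $e^{\rho/2}/(2\sqrt\rho)$ at heavy load. For NWUE service times, by contrast, no finite threshold improves on $\mathcal P_1$.

We have not determined the best lower constant in Proposition 3, or $R(\rho)$ at a fixed load. Our benchmark also excludes policies that interrupt long services, which can do much better than any waiting policy under heavy tails [10]. It would be of interest to use (4) to find sharp comparisons for $\mathbb P(\alpha>\nu)$, and to identify the renewal arrival processes for which a bound like Proposition 2 holds.

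## References

[1] N. Akar, M. Moltafet, S. Ulukus, M. Codreanu and R. D. Yates. Squeezing the most out of preemption for AoI minimization: single-source case. arXiv:2607.19216, 2026.

[2] A. Arafa, R. D. Yates and H. V. Poor. Timely cloud computing: preemption and waiting. In *Proc. Allerton Conference*, 2019.

[3] A. M. Bedewy, Y. Sun and N. B. Shroff. Minimizing the age of information through queues. *IEEE Trans. Inf. Theory*, 65(8), 2019.

[4] W. F. Adams. Road traffic considered as a random series. *J. Institution of Civil Engineers*, 4, 1936.

[5] J. P. Champati, R. R. Avula, T. J. Oechtering and J. Gross. On the minimum achievable age of information for general service-time distributions. arXiv:2001.06831, 2020.

[6] Y. Inoue, H. Masuyama, T. Takine and T. Tanaka. A general formula for the stationary distribution of the age of information and its application to single-server queues. *IEEE Trans. Inf. Theory*, 65(12), 2019.

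[7] G. Kesidis, T. Konstantopoulos and M. A. Zazanis. The new age of information: a tool for evaluating the freshness of information in bufferless processing systems. *Queueing Systems*, 95, 2020.

[8] G. Kesidis, T. Konstantopoulos and M. A. Zazanis. Age of information without service preemption. arXiv:2104.08050, 2021.

[9] G. Kesidis, T. Konstantopoulos and M. A. Zazanis. Age of information distribution under dynamic service preemption. arXiv:2104.11393, 2021.

[10] A. Li, Y. İnce and E. Uysal. Optimal preemption: guaranteeing information freshness in mean age and beyond. arXiv:2611.26378, 2026.

[11] K. Saurav and R. Vaze. Minimizing the sum of age of information and transmission cost under stochastic arrival model. arXiv:2104.10905, 2021.

[12] K. Saurav and R. Vaze. Scheduling to minimize age of information with multiple sources. arXiv:2204.02953, 2022.

[13] B. Wang, S. Feng and J. Yang. When to preempt? Age of information minimization under link capacity constraint. *J. Commun. Netw.*, 21(3), 2019.

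[14] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal and N. B. Shroff. Update or wait: how to keep your data fresh. *IEEE Trans. Inf. Theory*, 63(11), 2017.

[15] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano and S. Ulukus. Age of information: an introduction and survey. *IEEE J. Sel. Areas Commun.*, 39(5), 2021.

[16] P. Zou, O. Ozel and S. Subramaniam. Waiting before serving: a companion to packet management in status update systems. *IEEE Trans. Inf. Theory*, 66(6), 2020.
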